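\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\LARGE \bf The Width of a Control Architecture and the Complexity of\\ Deciding the Existence of Decentralized Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard test for the existence of decentralized supervisors that exactly achieve a prefix-closed specification takes time of order $m^{d+1}$. Here $m$ is the number of states and $d$ is the largest number of supervisors that control one event. We study how far the structure of the system can lower this exponent. An architecture specifies the alphabets of the plant components, the events that each supervisor observes and controls, and conjunctive or disjunctive fusion for each event. We assign to every architecture a width $k\leq d$, computable in polynomial time, and decide existence in time $m^{k+1}\log m$, up to a factor polynomial in the architecture. The width can be $1$ while $d$ is arbitrarily large. Under the Strong Exponential Time Hypothesis, the exponent $k+1$ is optimal for every architecture with $k\geq 1$, once each event is replaced by a sufficiently large fixed number of copies, an operation that preserves the width. No copies are needed for monolithic plants whose supervisors each observe at least two events, nor, when $k\geq 2$, for decomposability of prefix-closed languages. For recursively enumerable classes in each of these three settings, polynomial-time solvability is equivalent to bounded width, unless $\mathrm{FPT}=\mathrm{W}[1]$.
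\end{abstract}

\section{Introduction}
A specification is {\em achievable} if there are local supervisors, each observing and controlling some of the events of a plant, whose closed-loop behavior equals the specification. Achievability is characterized by controllability and co-observability~\cite{CDFV88,RW92,YL02}. It can be tested by a product construction with one copy of the specification per supervisor~\cite{RW95,YL02}. For automata with $m$ states, this costs about $m^{d+1}$ steps when up to $d$ supervisors control the same event. With an unbounded number of supervisors the problem is PSPACE-complete~\cite{RYL03}. The same is true of its special case, the decomposability of a prefix-closed language with respect to a distribution~\cite{A06}.

For decomposability, structure is known to help. Prefix-closedness is exploited in~\cite{WH91}, and conditional decomposability is shown to be tractable in~\cite{KMS12}. Lin, Ware, Su and Wonham~\cite{LWSW17} introduced reductions of distributions, which replace one large test by several small ones. Lin, Masopust, Wonham and Su~\cite{LMWS18} developed procedures for finding such reductions. They give as their main motivation the wish to understand how the complexity of deciding the existence of decentralized supervisors depends on the control architecture.

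This paper addresses that question. Unlike decomposability, it involves a plant, events that nobody observes, and supervisors that observe events they cannot control or control events they cannot observe. We ask the following.
\begin{enumerate}
\item Given an architecture, what is the least exponent of $m$ with which existence can be decided?
\item For which classes of architectures can existence be decided in polynomial time?
\end{enumerate}
Throughout, the specification is prefix-closed and is given as a subautomaton of a deterministic plant automaton with $m$ states. Every supervisor observes at least one event. The architecture includes the alphabets of the plant components, and it may mix conjunctive and disjunctive fusion as in~\cite{YL02}. Our contributions are as follows.
\begin{itemize}
\item We define the {\em width} $k$ of an architecture and compute it in polynomial time (Theorem~\ref{thm:width}).
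\item For every architecture, we decide existence in time $m^{k+1}\log m$ times a fixed polynomial in the size of the architecture (Theorem~\ref{thm:upper}). For a coordinator architecture with $n$ supervisors and unobservable local events, this lowers the exponent from $n+1$ to $2$. One ingredient is an $\BO(|\Sigma|m^2\log m)$ test of decomposability for two sub-alphabets, where the direct test is cubic.
\item For every architecture with $k\geq 1$, the exponent $k+1$ is optimal under the Strong Exponential Time Hypothesis (SETH), provided that each event is replaced by sufficiently many copies (Theorem~\ref{thm:lower}). Copying amounts to letting events carry values from a fixed finite set, and it preserves the width. Thus $k+1$ is the best exponent that can be inferred from which components and supervisors share, observe and control which kinds of events.
\item The lower bound holds without copying in two classical settings: monolithic plants whose supervisors each observe at least two events, and prefix-closed decomposability for any distribution with $k\geq 2$.
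\item In each of these three settings, a recursively enumerable class is tractable if and only if its width is bounded, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$ (Corollary~\ref{cor:dich}).
\end{itemize}

Several ideas come from elsewhere. The graph on which the width is defined is an analogue of the moral ancestral graph of a Bayesian network~\cite{LDLL90}. Cutting it along observation alphabets resembles the hinge decomposition of join dependencies~\cite{G86,JCG94}. Our families of touching connected sets are modeled on the brambles and havens of~\cite{ST93}. The lower bounds use the hardness of automata intersection~\cite{OW20,DDFMW25}, together with a labeling suggested by the counter example template $L_{cand}$ of~\cite{LMWS18}. The form of the dichotomy follows~\cite{Gr07}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:width} introduces the width. Section~\ref{sec:ver} develops the verification procedure. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} concludes.

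\section{Preliminaries}
\label{sec:pre}
We write $[a,b]$ for an interval of integers, $A-B$ for set difference, and $\overline{R}$ for the prefix closure of a language $R$. The natural projection onto a sub-alphabet $X$ is $P_X$. Two strings {\em agree on} $X$ if they have the same image under $P_X$. We often use the following {\em amalgamation} property. If $s$ and $t$ agree on $X\cap X'$, then some string over $X\cup X'$ agrees with $s$ on $X$ and with $t$ on $X'$. It is obtained by interleaving the private events between consecutive shared ones.

A {\em distribution} $\Delta$ of $\Sigma$ is a tuple of non-empty, pairwise incomparable sub-alphabets that cover $\Sigma$. A language $R\subseteq\Sigma^*$ is {\em decomposable} with respect to $\Delta$ if $R=\bigcap_{X\in\Delta}P_X^{-1}(P_X(R))$. Equivalently, membership in $R$ is a conjunction of conditions, each depending on one of the projections. We use the same term for covers with comparable members, since non-maximal members can be dropped.

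\begin{definition}
An architecture $\A$ over $\Sigma$ consists of a distribution $\Delta$ of $\Sigma$, pairs $(O_i,C_i)$ of sub-alphabets with $O_i\neq\varnothing$ for $i\in[1,n]$, and a set $\Sigma_\vee\subseteq\bigcup_i C_i$.
\end{definition}

The members of $\Delta$ are the {\em plant components}, and $\A$ is {\em monolithic} if $\Delta=(\Sigma)$. Supervisor $i$ observes $O_i$, called its {\em view}, and controls $C_i$. Put $I(\sigma)=\{i\mid\sigma\in C_i\}$. Events in $\Sigma_\vee$ are {\em disjunctive}. All others, including the uncontrollable ones, are {\em conjunctive}.

An instance of the {\em existence problem} for $\A$ is a deterministic automaton $G$ with $m\geq 2$ states and a subautomaton $H$ with the same initial state. They generate prefix-closed languages $L$ and $K\subseteq L$. It is promised that $L$ is decomposable with respect to $\Delta$, as it is when the plant is a synchronous product of components over these alphabets. The promise is vacuous if $\A$ is monolithic.

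Supervisors are maps $S_i:O_i^*\to 2^{C_i}$. Their closed-loop language contains the empty string. It contains $s\sigma$ if and only if it contains $s$, $s\sigma\in L$, and $\sigma\in S_i(P_{O_i}(s))$ for all $i\in I(\sigma)$. For disjunctive $\sigma$, ``all'' is replaced by ``some''. The problem asks whether $K$ is {\em achievable}, that is, equal to some closed-loop language.

For each event $\sigma$, let
\[
D_\sigma=\{s\in K\mid s\sigma\in L\},\qquad Y_\sigma=\{s\mid s\sigma\in K\}.
\]
A {\em conflict} for a conjunctive event $\sigma$ is a string in $D_\sigma-Y_\sigma$ that, for every $i\in I(\sigma)$, agrees on $O_i$ with some string in $Y_\sigma$. For a disjunctive event, the roles of $Y_\sigma$ and $D_\sigma-Y_\sigma$ are exchanged. The classical existence theorem takes the following form.

\begin{lemma}[\cite{CDFV88,RW92,YL02}]
\label{lem:conf}
Local decisions that enable $\sigma$ on $Y_\sigma$ and disable it on $D_\sigma-Y_\sigma$ exist if and only if $\sigma$ has no conflict. Hence $K$ is achievable if and only if no event has a conflict.
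\end{lemma}

Let $R,R'$ be recognized by deterministic automata with at most $m$ states, and let $X_1,\ldots,X_h$ be sub-alphabets. The {\em direct test}~\cite{RW95} decides whether some $s\in R$ agrees, for each $j$, on $X_j$ with some $s_j\in R'$. It searches the product of the automaton for $R$ with $h$ copies of the automaton for $R'$. Copy $j$ synchronizes with the automaton for $R$ on $X_j$ and moves alone on other events. The time is $m^{h+1}$ times a polynomial in $h$ and $|\Sigma|$.

Two constructions of architectures will be used. For a distribution $\Delta=(\Sigma_i)_{i=1}^n$, the architecture $\A_\Delta$ has plant components $\Delta$, sets $O_i=C_i=\Sigma_i$, and $\Sigma_\vee=\varnothing$. When $L=\Sigma^*$, achievability in $\A_\Delta$ is decomposability of $K$ with respect to $\Delta$~\cite{LWSW17}. For any $\A$ and $c\geq 1$, the architecture $\A^{[c]}$ is obtained by replacing $\Sigma$ and every sub-alphabet in $\A$ by its product with $[1,c]$. We call $(\sigma,v)$ a {\em copy} of $\sigma$.

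\section{The Width of an Architecture}
\label{sec:width}
In this section, we define the width, record its basic properties, and show how to compute it.

\subsection{Definition and Basic Results}
The {\em scopes} of an event $\tau$ are the following sub-alphabets:
\begin{enumerate}
\item each plant component that contains $\tau$;
\item $O_i\cup\{\tau\}$ for each $i\in I(\tau)$, if $\tau$ is conjunctive;
\item $\{\tau\}\cup\bigcup_{i\in I(\tau)}O_i$, if $\tau$ is disjunctive.
\end{enumerate}
Let $U_\sigma$ be the least set that contains $\sigma$ and includes every scope of each of its members. Let $M_\sigma$ be the graph on $U_\sigma$ in which two events are adjacent if they lie in a common scope of a member of $U_\sigma$. Each view $O_i$ with $i\in I(\sigma)$ is a clique of $M_\sigma$.

For $B\subseteq U_\sigma$, let $N(B)$ be the set of vertices outside $B$ that have a neighbor in $B$, and let $N[B]=B\cup N(B)$. Sets $B,B'$ {\em touch} if $B'\cap N[B]\neq\varnothing$. Supervisor $i$ {\em misses} $B$ if $O_i\cap B=\varnothing$.

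\begin{definition}
A family of non-empty connected vertex sets of $M_\sigma$ is blind if every supervisor in $I(\sigma)$ misses one of its members. It is minimal if no proper subfamily is blind. A minimal blind family is split if it consists of two sets that do not touch. Its order is $1$ if it is split, and its cardinality otherwise. Let $k_\sigma$ be the largest order of a minimal blind family, or $0$ if there is none. The width of $\A$ is $k=\max_\sigma k_\sigma$.
\end{definition}

A blind family is minimal exactly when each member has a {\em private supervisor} in $I(\sigma)$, which misses that member and no other. Intuitively, a connected set of events can carry a piece of information and conceal it from the supervisors that miss the set.

Call $\sigma$ {\em trivial} if $I(\sigma)=\varnothing$ or $O_i=U_\sigma$ for some $i\in I(\sigma)$. Let $d_\sigma$ be the number of distinct inclusion-maximal sets among the views $O_i$, $i\in I(\sigma)$.

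\begin{lemma}
\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item The members of a minimal blind family that is not split touch pairwise.
\item $k_\sigma=0$ if and only if $\sigma$ is trivial.
\item $k_\sigma\leq d_\sigma$. For non-trivial $\sigma$, equality holds if $\sigma$ is disjunctive or $\A$ is monolithic.
\item $\A^{[c]}$ has the same width as $\A$.
\end{enumerate}
\end{lemma}
{\em Proof}: 1) If there are at least three members, any two of them meet the view of a private supervisor of a third, and this view is a clique.

2) If $I(\sigma)=\varnothing$, only the empty family is minimal. If one of the views equals $U_\sigma$, no family is blind. In all other cases the singletons form a blind family and the empty family is not blind.

3) Choosing one missed member for each maximal view gives a blind subfamily, so $k_\sigma\leq d_\sigma$. In the two special cases, the union $V$ of the views is a clique. If $d_\sigma\geq 2$, the complements in $V$ of the maximal views form a minimal blind family of order $d_\sigma$. If $d_\sigma=1$, apply 2).

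4) Copying replaces each vertex of $M_\sigma$ by a clique of copies that have the same outside neighbors and the same observers. Taking images or preimages under $(\tau,v)\mapsto\tau$ preserves connectedness, touching and non-touching, and the set of supervisors that miss a given set. It therefore preserves minimal blind families and their orders. \eop

\begin{example}
\label{ex:star}
Let $n\geq 2$. Take plant components $\{g,a_i,u_i\}$ and conjunctive supervisors with $O_i=C_i=\{g,a_i\}$, for $i\in[1,n]$. The direct test for the coordinator event $g$ has exponent $n+1$.

The graph $M_g$ consists of $n$ triangles that share $g$. The members of a minimal blind family avoid $g$. If they touch pairwise, they all lie in one set $\{a_i,u_i\}$. One of them is then $\{u_i\}$, which every supervisor misses. Hence the width is $1$.

The width becomes $n$ if $g$ is made disjunctive, by Lemma~\ref{lem:basic}. It also becomes $n$ if $g$ is made unobservable, as the sets $\{g\}\cup\{a_i\mid i\neq j\}$, $j\in[1,n]$, show.
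\end{example}

\begin{example}
Let $\Delta$ be the ring with sub-alphabets $\{a_i,a_{i+1}\}$, where indices are taken modulo $n\geq 3$. It has no reduction~\cite{LMWS18}. In $\A_\Delta$, each event has two supervisors, and the complements of their views are touching paths. Thus the width is $2$. If a common event is added to all sub-alphabets, the complements of the $n$ views form a minimal blind family for that event, and the width is $n$.
\end{example}

\subsection{Computing the Width}
Fix a non-trivial event $\sigma$. We write $U,M$ for $U_\sigma,M_\sigma$, and supervisor indices range over $I(\sigma)$.

A {\em zone} is a connected component $B$ of $M-O_j$ for some $j$. Its boundary $N(B)$ lies in $O_j$, so it is a clique. The zone is {\em critical} if no view that meets $B$ contains $N(B)$. In that case, for each $i$ with $O_i\cap B\neq\varnothing$, let $B^i$ be the component of $M-O_i$ that contains the non-empty clique $N(B)-O_i$.

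The set $B$ and the sets $B^i$ form a blind family. Let $\F(B)$ be any minimal blind subfamily of it. There are at most $n|\Sigma|$ zones, and all the families $\F(B)$ can be computed in polynomial time by greedy deletion.

\begin{theorem}
\label{thm:width}
For non-trivial $\sigma$, the number $k_\sigma$ is the maximum of $1$ and the orders of the families $\F(B)$, where $B$ ranges over the critical zones. Hence the width is computable in polynomial time.
\end{theorem}
{\em Proof}: This maximum is at most $k_\sigma$. For the converse, let $Z_1,\ldots,Z_q$ be a minimal blind family of order $q\geq 2$. Its members touch pairwise. So the members missed by supervisor $i$ all lie in one component $T_i$ of $M-O_i$, and the sets $T_i$ touch pairwise.

Let $B$ be inclusion-minimal among the $T_i$. Suppose that $O_i$ meets $B$. Then $T_i\neq B$, so $T_i\not\subseteq B$. Since $T_i$ is connected and touches $B$, it meets $N(B)$. It follows that $B$ is critical and that $B^i=T_i$.

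Thus every member of $\F(B)$ contains some $Z_l$. Fix one private supervisor for each of $Z_1,\ldots,Z_q$. A member of $\F(B)$ is missed by at most one of these $q$ supervisors, so $\F(B)$ has at least $q$ members. They touch pairwise, and so its order is at least $q$. \eop

\section{Verification by Reduction}
\label{sec:ver}
We now replace the direct test by a collection of smaller tests that depends only on the architecture. Some of these are decomposability tests for two sub-alphabets, which we treat first.

\subsection{Decomposability for Two Sub-alphabets}
\begin{lemma}
\label{lem:two}
Let $R\subseteq\Sigma^*$ be recognized by a deterministic automaton with $m$ states, and let $X\cup X'=\Sigma$. Decomposability of $R$ with respect to $(X,X')$ can be decided in time $\BO(|\Sigma|m^2\log m)$.
\end{lemma}
{\em Proof}: Form an alphabet consisting of $X\cap X'$ and two versions, numbered $1$ and $2$, of every other event. For a string $w$ over it, define $w_{ab}\in\Sigma^*$ by keeping the shared events, version $a$ of the events in $X-X'$, and version $b$ of the events in $X'-X$, and then forgetting the numbers. We claim that $R$ is decomposable if and only if, for all $w$,
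\begin{equation}
\label{eq:swap}
w_{11},w_{22}\in R\iff w_{12},w_{21}\in R.
\end{equation}
The projection of $w_{ab}$ on $X$ does not depend on $b$, and its projection on $X'$ does not depend on $a$. So decomposability implies~(\ref{eq:swap}).

Conversely, assume~(\ref{eq:swap}). Let $s$ agree with $s_1\in R$ on $X$ and with $s_2\in R$ on $X'$. Write $s$ using version $1$ of $X-X'$ and version $2$ of $X'-X$. By amalgamation, insert version $1$ of $X'-X$ so that $w_{11}=s_1$, and then version $2$ of $X-X'$ so that $w_{22}=s_2$. Now~(\ref{eq:swap}) gives $s=w_{12}\in R$.

Each side of~(\ref{eq:swap}) is recognized by a deterministic automaton with $\BO(m^2)$ states. Hopcroft's algorithm~\cite{H71}, applied to their disjoint union, decides their equivalence in the stated time. \eop

The lemma does not assume prefix-closedness. It therefore gives a near-quadratic test for every fixed distribution that has a reduction to distributions of size $2$ in the sense of~\cite{LWSW17,LMWS18}. This includes conditional decomposability~\cite{KMS12}.

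\subsection{Two Necessary Conditions}
Fix an event $\sigma$, and put $U=U_\sigma$, $D=D_\sigma\cap U^*$ and $Y=Y_\sigma\cap U^*$. Consider the following conditions, the second for non-trivial $\sigma$.
\begin{enumerate}
\item[A)] Whenever $s\tau\in K$, $\tau\notin U$ and $t\in U^*$, we have $s\tau t\in R\iff st\in R$ for both $R=D_\sigma$ and $R=Y_\sigma$.
\item[B)] For every zone $B$, the languages $D$ and $Y$ over $U$ are decomposable with respect to $(N[B],U-B)$.
\end{enumerate}

\begin{lemma}
\label{lem:nec}
If $K$ is achievable, then A) and B) hold.
\end{lemma}
{\em Proof}: The language $L$ is prefix-closed and decomposable. So a string is in $L$ if and only if each of its prefixes $s\tau$ satisfies $P_X(s)\tau\in P_X(L)$ for all plant components $X$ containing $\tau$. Now fix supervisors that achieve $K$. A string is in $K$ if and only if every occurrence of every event $\tau$ passes these plant checks and the supervisors' checks. Each check depends only on the projection of the preceding prefix onto one scope of $\tau$.

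In A), both $s$ and $s\tau$ lie in $K$. The checks for the events of $t\sigma$ use only scopes contained in $U$, so deleting $\tau$ does not affect them. This proves A).

Every scope of $\tau$ contains $\tau$. Hence membership of a string over $U$ in $D$, or in $Y$, is a conjunction of conditions, each depending on its projection onto one scope of a member of $U$. Such a scope is a clique of $M_\sigma$, so it lies in $N[B]$ or in $U-B$. This proves B). \eop

Condition A) can be checked in time $\BO(|\Sigma|m\log m)$. Both $D_\sigma$ and $Y_\sigma$ are recognized by $H$ with suitable final states. For each of them, use~\cite{H71} to partition the states of $H$ according to the strings over $U$ that they accept. Then A) says that every reachable transition of $H$ labeled outside $U$ stays within a class.

If A) holds, deleting the events outside $U$ from right to left shows that, for all $s\in K$,
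\begin{equation}
\label{eq:anc}
\begin{split}
s\in D_\sigma&\iff P_U(s)\in D,\\
s\in Y_\sigma&\iff P_U(s)\in Y.
\end{split}
\end{equation}
The views of the supervisors in $I(\sigma)$ lie in $U$. So we may then replace $D_\sigma,Y_\sigma$ by $D,Y$ when searching for conflicts. In particular, there is no conflict if one of these views equals $U$.

\subsection{Localization of Conflicts}
The definition of a conflict allows a different witness for each supervisor. The next theorem shows that, if there is a conflict, then there is one that needs few witnesses.

\begin{theorem}
\label{thm:local}
Let $\sigma$ be conjunctive and non-trivial, and suppose that A) and B) hold. Then $\sigma$ has a conflict if and only if there are a critical zone $B$, with $\F(B)$ not split, and a string $s\in D-Y$ such that
\begin{equation}
\label{eq:local}
P_{U-Z}(s)\in P_{U-Z}(Y)\quad\text{for all }Z\in\F(B).
\end{equation}
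\end{theorem}
{\em Proof}: Since $\F(B)$ is blind, each view lies in one of the sets $U-Z$. So a string $s\in D-Y$ satisfying~(\ref{eq:local}) is a conflict.

For the converse, say that $X\subseteq U$ is {\em matched} for a string $s\in U^*$ if $P_X(s)\in P_X(Y)$. Subsets of matched sets are matched. We use the following rule.

\smallskip
{\em Gluing rule: if $Z$ is a zone, $N(Z)\subseteq X$, and both $X$ and $N[Z]$ are matched, then $X\cup Z$ is matched.}
\smallskip

To prove it, let $y\in Y$ agree with $s$ on $X$. By amalgamation, some $y'\in U^*$ agrees with $y$ on $U-Z$ and with $s$ on $X\cup Z$. Since $N[Z]\subseteq X\cup Z$ is matched, $y'$ agrees on $N[Z]$ with a string in $Y$. Thus $y'\in Y$ by B).

{\em Choice of the zone.} Let $s_0\in D-Y$ be a conflict. Every view is matched for $s_0$, and $U$ is not. Call a zone $Z$ {\em bad} if $N[Z]$ is not matched for $s_0$. There is a bad zone, since otherwise we could glue all components of $M-O_i$ to $O_i$ and match $U$. Let $B$ be an inclusion-minimal bad zone, say a component of $M-O_j$.

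Suppose that $O_i$ meets $B$. Then $O_i\subseteq N[B]$, since $O_i$ is a clique. If also $N(B)\subseteq O_i$, then $B-O_i$ is a union of components of $M-O_i$. These are proper subsets of $B$, so none of them is bad. Gluing them to $O_i$ would match $N[B]$, a contradiction. Hence $B$ is critical.

{\em Choice of the string.} Let $y\in Y$ agree with $s_0$ on $O_j$. Since $N(B)\subseteq O_j$, some $s\in U^*$ agrees with $s_0$ on $N[B]$ and with $y$ on $U-B$. We have $s\in D$ by B), and $s\notin Y$ because $B$ is bad. The set $U-B$ is matched for $s$. So is every subset of $N[B]$ that is matched for $s_0$.

Let $O_i$ meet $B$. Then $O_i$ is matched for $s$. Consider a component $Z\neq B^i$ of $M-O_i$. It avoids $N(B)$, because $N(B)\subseteq O_i\cup B^i$. Being connected, it is either a proper subset of $B$ or disjoint from $N[B]$. In the first case $Z$ is not bad and $N[Z]\subseteq N[B]$. In the second case $N[Z]\subseteq U-B$. In both cases $N[Z]$ is matched for $s$. Gluing all these components to $O_i$ matches $U-B^i$. This proves~(\ref{eq:local}).

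Finally, suppose that $\F(B)=\{Z,Z'\}$ is split. Then $U-Z$ and $N[Z]\subseteq U-Z'$ are both matched for $s$. By B) we get $s\in Y$, a contradiction. \eop

\subsection{Verification Procedure}
For each event $\sigma$, carry out the following steps.
\begin{enumerate}
\item If A) fails, return NO.
\item If $I(\sigma)=\varnothing$ and $D_\sigma\neq Y_\sigma$, return NO. Otherwise, if $\sigma$ is trivial, go to the next event.
\item If $\sigma$ is disjunctive, search for a conflict by the direct test on the $d_\sigma$ maximal views. Return NO if there is one, and otherwise go to the next event.
\item Check B) using Lemma~\ref{lem:two}. If it fails, return NO.
\item For each critical zone $B$ with $\F(B)$ not split, use the direct test to search for $s\in D-Y$ satisfying~(\ref{eq:local}). Return NO if there is one.
\end{enumerate}
If no event leads to NO, return YES.

\begin{theorem}
\label{thm:upper}
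For an architecture of width $k$, this procedure decides the existence problem in time $m^{k+1}\log m$ times a polynomial in the size of the architecture. The polynomial does not depend on $k$.
\end{theorem}
{\em Proof}: An answer NO is correct by Lemmas~\ref{lem:conf} and~\ref{lem:nec}. If the answer is YES, then no event has a conflict, by~(\ref{eq:anc}), Steps 2) and 3), and Theorem~\ref{thm:local}. So $K$ is achievable.

The number of tests is polynomial in the architecture. Steps 1) and 2) take time $\BO(|\Sigma|m\log m)$. Step 4) is reached only if $k\geq 1$. Each direct test uses at most $k$ sub-alphabets, by Lemma~\ref{lem:basic} in Step 3) and by the definition of the width in Step 5). \eop

For the first architecture of Example~\ref{ex:star}, the running time is thus $m^2\log m$ times a polynomial in $n$.

\section{Optimality of the Exponent}
\label{sec:low}
Let $\A$ have width $k\geq 1$. Fix an event $\sigma$ and a minimal blind family $B_1,\ldots,B_q$ of order $k$ in the graph $M=M_\sigma$ on $U=U_\sigma$. Thus $q=k$, unless the family is split.

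An {\em intersection instance} consists of a length $\ell\geq 1$ and languages $R_0,\ldots,R_q\subseteq\{0,1\}^\ell$, each given by a deterministic automaton with at most $r$ states. If the family is split, we require $R_0=\{0,1\}^\ell$. In all cases, $k+1$ of the languages are arbitrary.

We say that a problem {\em encodes intersection} if every such instance can be turned into an instance of the problem with $\BO(r\ell^b)$ states, whose answer is YES exactly when $\bigcap_{j=0}^qR_j=\varnothing$. The construction must take time within a logarithmic factor of this size bound. The number $b$ and the hidden constants must be computable from $\A$. We give three encodings, all based on one template.

\subsection{A Template for Conflicts}
Put $B_0=\varnothing$. For $j\in[0,q]$, the {\em row} $\lambda_j:U\to[0,q]$ assigns the label $j$ to the events in $B_j$ and the label $0$ to all others. A pair $(\lambda,x)$, with $\lambda:U\to[0,q]$ and $x\in\{0,1\}^\ell$, is {\em admissible} if
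\begin{enumerate}
\item on each vertex and on each edge of $M$, the labeling $\lambda$ coincides with some row; and
\item $x\in R_1$, in case $q=1$ and $\lambda=\lambda_1$.
\end{enumerate}
Define a set of admissible pairs by
\[
Q=\{(\lambda_0,x)\mid x\notin R_0\}\cup\{(\lambda_j,x)\mid j\geq 1,\ x\in R_j\}.
\]
An admissible pair $(\lambda,x)\notin Q$ is {\em deceptive} if for each $i\in I(\sigma)$ there is $(\lambda',x)\in Q$ such that $\lambda'$ coincides with $\lambda$ on $O_i$.

\begin{lemma}
\label{lem:temp}
If the family is not split, the labeling of every admissible pair is a row. In all cases, a deceptive pair exists if and only if $\bigcap_{j=0}^qR_j\neq\varnothing$.
\end{lemma}
{\em Proof}: In an admissible pair, a label $j\geq 1$ can occur only in $B_j$. If it occurs, then all of $B_j$ carries it, since $B_j$ is connected. Two different non-zero labels cannot occur on equal or adjacent vertices. So the labeling is a row, unless the family is split and both labels $1$ and $2$ occur.

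If $x$ lies in the intersection, then $(\lambda_0,x)$ is deceptive. Indeed, each supervisor misses some $B_j$ with $j\geq 1$, and $(\lambda_j,x)\in Q$.

Now let the intersection be empty, and let $(\lambda,x)\notin Q$ be admissible. Suppose first that $\lambda=\lambda_0$. Then $x\in R_0$, so $x\notin R_j$ for some $j\geq 1$. A private supervisor of $B_j$ distinguishes $\lambda_0$ from all rows except $\lambda_0$ and $\lambda_j$. Neither $(\lambda_0,x)$ nor $(\lambda_j,x)$ lies in $Q$, so the pair is not deceptive.

Otherwise, $\lambda$ uses a label $j\geq 1$ with $x\notin R_j$. This is clear if $\lambda$ is a row, and in the remaining case it follows from $R_1\cap R_2=\varnothing$. Admissibility then forces $q\geq 2$. A private supervisor of another member sees the label $j$, which occurs in no row but $\lambda_j$. Since $(\lambda_j,x)\notin Q$, the pair is not deceptive. \eop

\subsection{Arbitrary Architectures with Copies}
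To realize the template, the system must generate an admissible pair without showing a supervisor any label outside its view. The difficulty is that a supervisor may be unable to delay the events it observes, or to count the events it enables. We overcome it with a parity bit and streams of fixed length.

\begin{proposition}
\label{prop:copy}
There is $c_0=\BO(k^2|\Sigma|^2)$ such that, for every fixed $c\geq c_0$, the existence problem for $\A^{[c]}$ encodes intersection.
\end{proposition}
{\em Proof}: For $\tau\in U$, let $\Par(\tau)$ be the union of the scopes of $\tau$, with $\tau$ removed. By the definition of $U$, we can order it so that $\sigma$ is last and every other event $\tau'$ precedes some $\tau$ with $\tau'\in\Par(\tau)$. Labels on two events are {\em compatible} if one row assigns both.

{\em Symbols.} The {\em stream} of $\tau$ in a string is its subsequence of copies of $\tau$. For $\tau\in U$, these copies serve as the following symbols.
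\begin{itemize}
\item {\em Data symbols} $(p,v,z)$, with a parity $p\in\{0,1\}$, a bit $v\in\{0,1\}$, and a label $z\in\{\lambda_0(\tau),\ldots,\lambda_q(\tau)\}$.
\item A {\em reading test} $[\tau',\delta]$ for each $\tau'\in\Par(\tau)$ and each data symbol $\delta$ of $\tau$. It holds if the stream of $\tau'$ contains a data symbol, and the latest one has the parity and bit of $\delta$ and a label compatible with that of $\delta$.
\item A {\em pair test} $[\tau',z',\tau'',z'']$ for any two distinct events $\tau',\tau''\neq\tau$ in a common scope of $\tau$ and any incompatible labels $z',z''$ on them. It holds if the stream of $\tau'$ does not carry $z'$ or the stream of $\tau''$ does not carry $z''$.
\item An end marker $\$$, and an {\em end test} $[\tau']$ for each $\tau'\in\Par(\tau)$ that precedes $\tau$. This test holds if the stream of $\tau'$ contains $\$$.
\item For $\tau=\sigma$ only, a final symbol $f$.
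\end{itemize}
This uses $\BO(k^2|\Sigma|^2)$ copies of each event. The {\em full stream} of $\tau$ with label $z$ and content $x\in\{0,1\}^\ell$ is
\[
\delta_1\,\rho(\delta_1)\cdots\delta_\ell\,\rho(\delta_\ell)\,\pi\,\$,
\qquad \delta_t=(t\bmod 2,\,x_t,\,z).
\]
Here $\rho(\delta)$ lists the reading tests $[\tau',\delta]$ for all $\tau'\in\Par(\tau)$, and $\pi$ lists all pair tests and end tests of $\tau$, in fixed orders. Assign each test of $\tau$ to one scope of $\tau$ that contains the events it mentions.

{\em The plant.} A string over the copies of $U$ is in $L$ if
\begin{enumerate}
\item each stream is a prefix of a full stream, where full streams of $\sigma$ may be followed by $f$;
\item each test assigned to a plant component holds when it occurs; and
\item in case $q=1$, the stream of a fixed event $\beta\in B_1$ does not contain $\$$ if it has label $1$ and content outside $R_1$.
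\end{enumerate}
Each requirement concerns the projection onto a single plant component, as does the exclusion of any event outside $U$. So $L$ is prefix-closed and decomposable. Let $K_0$ consist of the strings of $L$ without $f$ in which every test holds when it occurs. Call $s\in K_0$ {\em complete} if its stream of $\sigma$ contains $\$$.

{\em Complete strings carry admissible pairs.} Let $s$ be complete. By the end tests and the choice of the order, all its streams are full. Let $\tau'\in\Par(\tau)$. The $\ell$ reading tests by which $\tau$ inspects $\tau'$ require alternating parities, so they read data symbols at strictly increasing positions. There are only $\ell$ such symbols. Hence the $t$-th test reads the $t$-th symbol, and the two streams have equal contents and compatible labels.

It follows that all streams have the same content $x$. The pair tests occur after the streams they mention have started, so they enforce compatibility on the remaining edges of $M$. Together with requirement 3), this shows that the labels and the content of $s$ form an admissible pair.

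Conversely, each admissible pair $(\lambda_j,x)$ is carried by a complete string $s(j,x)$, built as follows. In round $t\in[1,\ell]$, all streams emit their $t$-th data symbols, and then all streams emit the associated reading tests. After the last round, the streams emit their closing parts $\pi\,\$$. Each of these steps follows the order of $U$. The strings $s(j,x)$ and $s(0,x)$ differ only in which copies of the events in $B_j$ they use.

{\em The specification.} Let $K=K_0\cup Ef$. If $\sigma$ is conjunctive, $E$ is the set of complete strings whose pair lies in $Q$. If $\sigma$ is disjunctive, $E$ is the set of all other complete strings.

No symbol other than $f$ has a conflict. Indeed, strings in $Ef$ have no continuation in $L$, so it suffices to disable exactly the failing tests that are not assigned to the plant. If $\tau$ is conjunctive, a test assigned to $O_i\cup\{\tau\}$ is evaluated by supervisor $i$, and the other supervisors always enable it. If $\tau$ is disjunctive, such a test is a disjunction of at most two conditions, each observed by some supervisor in $I(\tau)$. A supervisor enables the test exactly when a condition that it observes holds. All remaining symbols other than $f$ are always enabled.

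The set $D_f$ consists of the complete strings. For $i\in I(\sigma)$ we have $\varnothing\neq O_i\subseteq U$, so supervisor $i$ sees the content and the labels on $O_i$. Hence, under either fusion rule, a conflict for $f$ carries a deceptive pair. Conversely, if $x\in\bigcap_jR_j$, then $s(0,x)$ is a conflict, with witnesses among $s(1,x),\ldots,s(q,x)$. By Lemmas~\ref{lem:conf} and~\ref{lem:temp}, $K$ is achievable exactly when the intersection is empty.

{\em The size.} The automaton $G$ stores the length and the latest data symbol of each stream. This takes $\BO(\ell^{|U|})$ states and determines the truth of every test.

In addition, $G$ runs at most one of the given automata. If $q=1$, it runs the automaton for $R_z$ on the bits of the stream of $\beta$, where $z$ is the label of that stream. If $q\geq 2$, it waits until the last stream to start emits its first data symbol. All labels are known at that moment. If they form a row $\lambda_j$, then $G$ remembers this last stream and runs the automaton for $R_j$ on its bits. In both cases $G$ can tell whether a complete string lies in $E$.

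One more bit records whether the string is still in $K$, and this bit defines $H$. The total is $\BO(r\ell^{|U|})$ states. \eop

\subsection{Two Settings without Copies}
\begin{proposition}
\label{prop:mono}
If $\A$ is monolithic and every view has at least two events, then the existence problem for $\A$ encodes intersection.
\end{proposition}
{\em Proof}: Here $M$ is the complete graph on $\Sigma$, so the family is not split. Order $\Sigma$ with $\sigma$ first. Let $W$ consist of the strings
\[
w(\lambda,x)=\Big(\prod_{t=1}^{\ell}\prod_{a\in\Sigma}a^{1+x_t+2\lambda(a)}\Big)\prod_{a\in\Sigma}a
\]
for all admissible pairs. The projection of $w(\lambda,x)$ on $O_i$ has $(\ell+1)|O_i|$ maximal runs of equal events. It determines, and is determined by, $x$ and the labels on $O_i$.

Let $L=\overline{W\sigma}$. Obtain $K$ by removing the maximal strings $w(\lambda,x)\sigma$ with $(\lambda,x)\notin Q$ if $\sigma$ is conjunctive, and those with $(\lambda,x)\in Q$ if $\sigma$ is disjunctive. Only $\sigma$ can have a conflict, and $D_\sigma-Y_\sigma\subseteq W$.

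A string in $D_\sigma-W$ ends before the last factor $\prod_a a$. It therefore has fewer runs on each view than the strings in $W$, and it can be neither a conflict nor a witness. Thus conflicts correspond exactly to deceptive pairs, and Lemma~\ref{lem:temp} applies. The first round reveals the row, so $\BO(r\ell)$ states suffice. \eop

In the next setting, two components may share just one event. They can still agree on a value, by using a cycle of the graph to determine where a run of that event ends.

\begin{proposition}
\label{prop:dec}
If $\A=\A_\Delta$ and $k\geq 2$, then decomposability of prefix-closed languages with respect to $\Delta$ encodes intersection.
\end{proposition}
{\em Proof}: We first restrict the alphabet. The union of the sets $B_j$ is connected. It avoids $\sigma$, which every supervisor in $I(\sigma)$ observes. It contains at least two neighbors of $\sigma$, as the views of private supervisors of $B_1$ and $B_2$ show. Any two such neighbors are joined by a path avoiding $\sigma$. So all of them lie, together with $\sigma$, in one maximal $2$-connected subgraph of $M$, with vertex set $V$.

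A connected set meets such a subgraph in a connected set. Applying this to $B_j$ and to $B_j\cup B_l$, we see that the sets $B_j\cap V$ are connected and touch pairwise. They meet the same views $O_i$, $i\in I(\sigma)$, as before, and in particular they are non-empty.

Now replace $\Delta$ by the maximal sets among the $\Sigma_i\cap V$. This does not change decomposability of languages over $V$. The restricted family is still minimal and blind, because blindness depends only on the maximal views. We may therefore assume that $U=\Sigma$, that $M$ is $2$-connected, and that each $\Sigma_i$ has at least two events. Write $P_i$ for $P_{\Sigma_i}$.

{\em The strings.} Let $g_a$ be the $|\Sigma|$-th power of a string listing $\Sigma-\{a\}$. A {\em block} with event $a$ and exponent $e\geq 1$ is the string $a^e g_a\,a$. Let $g$ be the $C$-th power of a string listing $\Sigma$, for a constant $C$ chosen below. Let $W$ consist of the strings
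\[
w(j,x)=\Big(\prod_{t=1}^{\ell}\prod_{a\in\Sigma}a^{1+x_t+2\lambda_j(a)}\,g_a\,a\Big)\,g
\]
for $j\in[0,q]$ and $x\in\{0,1\}^\ell$. Since $|\Sigma_i|\geq 2$, the string $P_i(w(j,x))$ can be parsed from left to right. It determines, and is determined by, $x$ and the labels on $\Sigma_i$. Put $K_1=\bigcap_iP_i^{-1}(P_i(\overline{W\sigma}))$. For $s\sigma\in K_1$, call this last occurrence of $\sigma$ {\em final} if $P_i(s)\in P_i(W)$ for some $i\in I(\sigma)$.

{\em Agreement.} Suppose that the occurrence is final. For every $i$, choose $w_i\in W$ such that $P_i(s\sigma)$ is a prefix of $P_i(w_i\sigma)$, with equality for at least one $i\in I(\sigma)$. We show by induction along the blocks that, at a block with event $a$, all $w_i$ with $a\in\Sigma_i$ have the same exponent.

By the induction hypothesis, the components containing any given event agree on its number of occurrences in the earlier blocks. Delete from $s$ up to that many initial occurrences of each event, obtaining $s'$. Each $P_i(s')$ is a prefix of the projection of the rest of $w_i$, and $s'$ contains at least $C$ occurrences of $\sigma$.

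Let $\Lambda$ be the largest block length used, which does not depend on $C$. Every block contains every event. So the projection of $s'$ on an edge $\{u,u'\}$ has runs of length at most $2\Lambda$. Writing $|s'|_u$ for the number of occurrences of $u$, we get $|s'|_u\leq 2\Lambda(|s'|_{u'}+1)$. Since $M$ is connected, a large enough constant $C$ ensures that every event occurs more than $\Lambda$ times in $s'$. Thus every component completes the current block.

Let $\Sigma_i$ and $\Sigma_{i'}$ contain $a$, and let $e$ and $e'$ be the exponents of this block in $w_i$ and $w_{i'}$. Choose a simple path $u_1,\ldots,u_h$ in $M-\{a\}$ with $u_1\in\Sigma_i$ and $u_h\in\Sigma_{i'}$. The local projections show that, in $s'$,
\begin{itemize}
\item the $e$-th $a$ precedes the first $u_1$;
\item the $l$-th $u_l$ precedes the $(l+1)$-th $u_{l+1}$, for $l<h$;
\item the $h$-th $u_h$ precedes the $(e'+1)$-th $a$.
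\end{itemize}
Hence $e\leq e'$, and $e=e'$ by symmetry. This completes the induction.

So each event has a well-defined label and content in $s$, and on $\Sigma_i$ these are the ones of $w_i$. By connectedness and Lemma~\ref{lem:temp}, $s$ carries a unique pair $(\lambda_j,x)$. It contains as many occurrences of $\sigma$ as $w(j,x)$ does. Therefore $P_i(s)=P_i(w(j,x))$ for all $i\in I(\sigma)$.

{\em The specification.} Let $L=\Sigma^*$, and let $K$ consist of the strings of $K_1$ in which every final occurrence of $\sigma$ has its pair in $Q$. This language is prefix-closed. It contains $W$, and it contains $w(j,x)\sigma$ exactly when $(\lambda_j,x)\in Q$.

A step that leaves $K_1$ is recognized by one supervisor and causes no conflict. A step from $K$ into $K_1-K$ is a final occurrence of $\sigma$, and so is the step after any of its witnesses. Hence conflicts exist exactly when deceptive pairs do, and Lemma~\ref{lem:temp} applies.

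Each $P_i(\overline{W\sigma})$ has a deterministic automaton with $\BO(\ell)$ states, which stores the position, the labels and the current bit. Take their product. When the last component finishes round $t=1$, all labels are known. If they form a row $\lambda_j$, run the automaton for $R_j$ on the bits decoded by that component, starting with the stored first bit. This recognizes $K$ with $\BO(r\ell^n)$ states. \eop

\subsection{Lower Bounds and the Dichotomy}
SETH asserts that for every $\varepsilon>0$ there is a clause size for which satisfiability on $v$ variables cannot be decided in time $\BO((2-\varepsilon)^v)$. We use the following consequence~\cite{W05,VW18}. Fix $h\geq 2$ and $\varepsilon>0$. Given $h$ sets of $\nu$ Boolean vectors of dimension $\lceil\log^2\nu\rceil$, time $\BO(\nu^{h-\varepsilon})$ does not suffice to decide whether one can choose a vector from each set so that no coordinate is $1$ in all chosen vectors.

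\begin{theorem}
\label{thm:lower}
Assume SETH. Let $\A$ have width $k\geq 1$, and let $\varepsilon>0$. None of the following problems can be solved in time $\BO(m^{k+1-\varepsilon})$:
\begin{enumerate}
\item the existence problem for $\A^{[c]}$, for any fixed $c\geq c_0$, with $c_0$ as in Proposition~\ref{prop:copy};
\item the existence problem for $\A$, if $\A$ is monolithic and every view has at least two events;
\item decomposability of prefix-closed languages with respect to $\Delta$, if $\A=\A_\Delta$ and $k\geq 2$.
\end{enumerate}
Each of them can be solved in time $\BO(m^{k+1}\log m)$, without any hypothesis.
\end{theorem}
{\em Proof}: The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:basic}.

For the lower bounds, let $h=k+1$. Encode a choice of $h$ vectors coordinate by coordinate, as a binary string of length $\ell=h\lceil\log^2\nu\rceil$. For each of the $h$ sets, take the language of strings in which the corresponding vector belongs to that set and no coordinate consists only of ones. A prefix tree gives a deterministic automaton for it with $\BO(\nu\ell)$ states.

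These $h$ languages intersect exactly when the required choice exists. Propositions~\ref{prop:copy}--\ref{prop:dec} produce instances with $m=\nu(\log\nu)^{\BO(1)}$ states, in time of the same form. An algorithm with exponent below $k+1$ would contradict the consequence of SETH stated above. \eop

\begin{corollary}
\label{cor:dich}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$. Let $\mathcal{C}$ be a recursively enumerable class of architectures that satisfies one of the following:
\begin{enumerate}
\item it is closed under the operations $\A\mapsto\A^{[c]}$;
\item it consists of monolithic architectures whose views each have at least two events;
\item it consists of architectures of the form $\A_\Delta$.
\end{enumerate}
Then the existence problem, with an architecture from $\mathcal{C}$ as part of the input, is solvable in polynomial time if and only if $\mathcal{C}$ has bounded width. In case 3), this remains true for instances with $L=\Sigma^*$.
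\end{corollary}
{\em Proof}: Bounded width suffices by Theorem~\ref{thm:upper}. Suppose that the width is unbounded. We reduce from the $\mathrm{W}[1]$-complete problem of finding a clique of size $h\geq 3$ in a graph with $\nu$ vertices.

Enumerate $\mathcal{C}$ until an architecture of width at least $\binom{h}{2}$ appears. The time for this depends only on $h$. Encode $h$ vertices by a string of length $\ell=h\lceil\log_2\nu\rceil$. For each pair of positions, let one language require that the two vertices are adjacent, and let the remaining languages be $\{0,1\}^\ell$. Each automaton has $\BO(\nu^2\ell)$ states.

Apply the appropriate one of Propositions~\ref{prop:copy}--\ref{prop:dec}. Its exponent $b$ depends only on $h$, so $\ell^b\leq\phi(h)\,\nu$ for a computable function $\phi$. The resulting instance therefore has size at most a computable function of $h$ times a fixed polynomial in $\nu$. Its answer is NO exactly when the clique exists. A polynomial-time algorithm for $\mathcal{C}$ would thus give $\mathrm{FPT}=\mathrm{W}[1]$. \eop

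\section{Conclusions}
\label{sec:con}
The existence of decentralized supervisors for a prefix-closed specification can be decided by polynomially many small tests, whose size is governed by the width of the architecture. For positive width, the resulting exponent is optimal under SETH for every architecture once events have enough copies. It is also optimal without copies in the two settings of Propositions~\ref{prop:mono} and~\ref{prop:dec}.

We have not determined the best exponent for the remaining architectures without copies. There, a link formed by a single event may transmit little more than a count, and faster algorithms may exist. It would also be useful to find the corresponding parameter for architectures in which supervisors issue conditional decisions or communicate.

\end{document}
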